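# Histosplines with Arbitrarily Small Bins in Nonparametric Regression for Clustered/Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A histospline estimator for clustered data fits a step function by generalized least squares and then smooths the fitted heights. Its asymptotic theory, due to Carroll, Hall, Apanasovich and Lin, requires the binwidth $h$ to exceed $n^{-1/4}$ by a power of $n$, the number of clusters. We determine what happens for smaller bins, assuming a fixed cluster size, a smooth positive joint design density and a twice continuously differentiable regression function. For errors with an exponential moment, the uniform expansion of the histogram holds whenever $nh/\log n\to\infty$. For Normal errors and a fixed working covariance, this condition is necessary for uniform consistency. With only two error moments, the local linear smooth of the histogram is asymptotically Normal whenever $h$ is of smaller order than the bandwidth and $nh\to\lambda\in[0,\infty]$. For finite $\lambda$ its variance is determined by a branching process. If the errors are correlated and their covariance is consistently estimated, Wang's efficient variance is attained if and only if $\lambda=\infty$. Weighting the bins by their precisions then gives a variance that decreases strictly in $\lambda$, from the working independence value to Wang's. This variance also determines the exact linear minimax risk, conditional on the design, over step functions that satisfy Fan's pointwise constraint.

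**Keywords:** Binwidth, Branching process, Clustered data, Efficient estimation, Generalized least squares, Histogram, Local linear, Longitudinal data, Minimax risk, Working independence.

**Short Title:** Histosplines with Small Bins

## 1 INTRODUCTION

When a regression function is estimated from independent observations, binning is mainly a computational device (Fan and Marron, 1994). For clustered data the bins can play a second role, as a means of exploiting correlation. Consider the model

$$Y_{ij}=\theta(X_{ij})+\epsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m, \tag{1.1}$$

where the clusters are independent, $m$ is fixed, and $\epsilon_i=(\epsilon_{i1},\ldots,\epsilon_{im})^{\mathrm T}$ has covariance matrix $\Sigma=(\sigma_{jk})$. Write $\Sigma^{-1}=(\sigma^{jk})$, and let $f_j$ be the density of $X_{ij}$.

Two variance constants recur in work on this model. They are the reciprocals of

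$$\mathcal I_0(x)=\sum_{j=1}^m f_j(x)/\sigma_{jj},\qquad \mathcal I_\infty(x)=\sum_{j=1}^m\sigma^{jj}f_j(x). \tag{1.2}$$

The first belongs to working independence kernel estimators (Lin and Carroll, 2000). Chen, Fan and Jin (2008) showed that, when the design has a continuous joint density, correlation does not improve the linear minimax risk in the sense of Fan (1993). The second quantity, which can be much larger, is attained for globally smooth $\theta$ by the iterative kernel estimator of Wang (2003). Splines also benefit from the correlation (Lin et al., 2004; Zhu, Fung and He, 2008).

Carroll, Hall, Apanasovich and Lin (2004), referred to below as CHAL, reached Wang's variance with an explicit estimator. They fit a histogram of binwidth $h$ by generalized least squares and smooth it with a larger bandwidth $h_1$. Their Theorem 4.1 gives a uniform expansion of the histogram, and their Theorem 4.3 gives the limit distribution of its smooth. Both require $n^{(1/4)-\delta}h\to\infty$ for some $\delta>0$, three error moments, and a convergence rate for the covariance estimator. Since efficiency also requires $h/h_1\to0$, the usual choice $h_1\asymp n^{-1/5}$ confines the number of bins to lie between $n^{1/5}$ and $n^{1/4}$.

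Later work allows more parameters in related problems. The spline limit theory of Ma (2012) requires that the number of knots be $o(n/\log n)$. Young and Bühlmann (2025) study forests of weighted piecewise constant fits, with diagonally dominant weight matrices. Jochmans and Weidner (2019) bound the variances of fixed effect estimators on networks, and obtain first-order approximations under connectivity conditions. For independent data, uniform expansions of partitioning estimators are given by Cattaneo and Farrell (2013). We know of no work that gives the exact variance or minimax risk under (1.1) when the bins hold a bounded number of observations on average.

This paper removes the lower limit on $h$ from the limit distribution theory. Under the design and smoothness conditions of CHAL, and with no rate imposed on the covariance estimator, we obtain the following results.

- The uniform expansion of the histogram holds for $nh/\log n\to\infty$ if the errors have an exponential moment. With $q>2$ moments it holds for $n^{1-2/q}h/\log n\to\infty$.
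- With two moments, the smoothed histogram is asymptotically Normal whenever $h/h_1\to0$ and $nh\to\lambda\in[0,\infty]$. We identify its variance. For correlated errors, Wang's variance is attainable if and only if $\lambda=\infty$.
- The two quantities at (1.2) are the endpoints of a family $\mathcal I_\lambda(x)$, strictly increasing for correlated errors. A reweighted histospline with the correct covariance attains the variance $1/\mathcal I_\lambda(x)$. When $\Sigma$ is known, it is asymptotically linear minimax over step functions satisfying Fan's constraint.

Several of our tools are borrowed. Approximating an inverse matrix by polynomials in order to localize it is the idea of Demko, Moss and Smith (1984). Passing from a sparse random graph to a tree is the method of local weak convergence (Aldous and Steele, 2004). Recursions on trees for the diagonal of an inverse occur in Gaussian belief propagation (Weiss and Freeman, 2001) and in random matrix theory (Bordenave and Lelarge, 2010). Our lower bound uses a hardest one-dimensional subproblem, as in Fan (1993) and Donoho (1994).

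Section 2 defines the estimators, and Section 3 evaluates the cost of small bins in three examples. The theorems are stated in Section 4, and Section 5 concludes. All proofs are in the Appendix.

## 2 METHODOLOGY

### 2.1 The Histogram Estimator

Divide $[0,1]$ into $L=1/h$ bins $\mathcal B_\ell$ of equal width, with centers $x_\ell$. Let $N_\ell$ be the number of design points in $\mathcal B_\ell$. Empty bins are discarded. Let $B$ be the matrix with $nm$ rows and entries $I(X_{ij}\in\mathcal B_\ell)$, and put $D=B^{\mathrm T}B=\operatorname{diag}(N_\ell)$. For an $m\times m$ matrix $W$, write $\mathbf W=I_n\otimes W$ and $A(W)=B^{\mathrm T}\mathbf WB$. Bold type has this meaning throughout.

Let $\widehat\Sigma$ be a working covariance matrix, possibly computed from the data. With $\widehat W=\widehat\Sigma^{-1}$ and $\widehat A=A(\widehat W)$, the histogram heights are

$$\widehat c=\widehat A^{-1}B^{\mathrm T}\widehat{\mathbf W}Y, \tag{2.1}$$

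where $Y$ is the stacked vector of responses. The matrix $\widehat A$ is invertible whenever $\widehat\Sigma$ is positive definite, however small the bins are.

### 2.2 Smoothing the Histogram

Given a kernel $K$ and a bandwidth $h_1$, define $\widehat\theta(x)$ to be the value of $a_0$ at the minimum over $(a_0,a_1)$ of

$$\sum_{\ell:\,N_\ell>0}\omega_\ell\,\{\widehat c_\ell-a_0-a_1(x_\ell-x)\}^2\,K\Big(\frac{x_\ell-x}{h_1}\Big). \tag{2.2}$$

We consider *equal weights*, $\omega_\ell=1$, which give the estimator of CHAL, and *precision weights*,

$$\omega_\ell=1/(\widehat A^{-1})_{\ell\ell}. \tag{2.3}$$

The latter use only the inverse that already appears at (2.1).

The effect of small bins can be anticipated. An observation near $x$ is improved by the other members of its cluster only to the extent that their means are known. Those means are estimated from the clusters that share their bins, and these clusters rely on further bins in turn. When $nh$ is bounded, every level of this branching structure contributes to the limiting variance.

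## 3 NUMERICAL EXAMPLES

We evaluate the formulae of Section 4 for the three correlation structures used by CHAL. Here $m=3$, the variances equal 1, the working covariance is correct, and we take the marginal design densities to be uniform. By Theorem 4.3, the limiting variance relative to Wang's is $1+(\gamma_1+\gamma_2)\lambda^{-1}+o(\lambda^{-1})$ with equal weights, and $1+\gamma_1\lambda^{-1}+o(\lambda^{-1})$ with precision weights. As $\lambda\to0$ the ratio for precision weights tends to $\mathcal I_\infty/\mathcal I_0$.

| Correlation structure | $\gamma_1+\gamma_2$ | $\gamma_1$ | $\mathcal I_\infty/\mathcal I_0$ |
|---|---|---|---|
| Exchangeable, $\rho=0.6$ | 0.427 | 0.094 | 1.82 |
| Autoregressive, $\rho=0.6$ | 0.469 | 0.128 | 1.75 |
| $\rho_{12}=\rho_{23}=0.8$, $\rho_{13}=0.5$ | 0.695 | 0.314 | 4.45 |

Table 1: Constants governing the cost of small bins. The entries are computed from formulae, not simulated.

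CHAL used up to 45 bins with $n=1000$, for which $n^{1/4}$ is below 6. Taking $\lambda=n/L$ with $L=45$, the leading term of the excess variance is only 2% to 3% with equal weights. Precision weights remove between 55% and 78% of that term.

## 4 THEORETICAL PROPERTIES

### 4.1 Properties of the Histogram Estimator

Suppose $\widehat\Sigma$ converges in probability to $V=(v_{jk})$, and write $W=V^{-1}=(v^{jk})$. Let $f_{jk}$ be the density of $(X_{ij},X_{ik})$, and $f_{jk}^{(1,0)}$ its derivative in the first argument. Put $\eta=\sum_jv^{jj}f_j$, $\zeta=\sum_{j\ne k}v^{jk}f_{jk}$ and

$$\xi(x)=\sum_jv^{jj}\Big(\frac{\theta'f_j'}{12}+\frac{\theta''f_j}{24}\Big)(x)+\sum_{j\ne k}v^{jk}\int_0^1\Big\{\frac{\theta'(u)f_{jk}^{(1,0)}(u,x)}{12}+\frac{\theta''(u)f_{jk}(u,x)}{24}\Big\}du .$$

Let $b$ be the unique continuous solution of

$$\eta(x)b(x)+\int_0^1\zeta(u,x)b(u)\,du=\xi(x), \tag{4.1}$$

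and define $\delta_n=\{h+(nh)^{-1}\log n\}^{1/2}$. The regularity conditions (4.14)–(4.18) are listed in Section 4.4.

**Theorem 4.1.** *Assume (4.14)–(4.16) and (4.18). With probability tending to 1 no bin is empty, and uniformly in $\ell$,*

$$\begin{aligned}\widehat c_\ell={}&\theta(x_\ell)+h^2b(x_\ell)+\frac1{nh\,\eta(x_\ell)}\sum_{i=1}^n\sum_{j=1}^m\sum_{k=1}^mv^{jk}I(X_{ik}\in\mathcal B_\ell)\,\epsilon_{ij}\\&+o_p(h^2)+O_p\big\{(\delta_n+\|\widehat\Sigma-V\|)\,(nh)^{-1/2}(\log n)^{1/2}\big\}.\end{aligned} \tag{4.2}$$

*Consequently*

$$\max_\ell|\widehat c_\ell-\theta(x_\ell)|=O_p\{h^2+(nh)^{-1/2}(\log n)^{1/2}\}. \tag{4.3}$$

*If (4.17) also holds, the estimator with equal weights satisfies*

$$\sup_{0\le x\le1}|\widehat\theta(x)-\theta(x)|=O_p\{h_1^2+(nh_1)^{-1/2}(\log n)^{1/2}\}. \tag{4.4}$$

*Conversely, assume (4.14)–(4.16), with Normal errors and $\widehat\Sigma=V$. If $nh/\log n$ does not tend to infinity, then the maximum of $|\widehat c_\ell-\theta(x_\ell)|$ over occupied bins does not tend to zero in probability.*

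Under the conditions of CHAL, (4.18) holds with $q=3$, and the last term of (4.2) is $O_p\{(n^{-1}\log n)^{1/2}\}=o_p(h^2)$. Their expansion is therefore a special case, with one correction. They give the coefficient of $\theta''$ in $\xi$ as $1/12$, the factor $1/2$ in Taylor's formula having been lost at their display (A.5). Their uniform rate for $\widehat\theta$ has $nh$ where (4.4) has the larger quantity $nh_1$.

### 4.2 Properties of the Kernel-Smoothed Histogram Estimator

The limiting variance involves a random tree $T$ of bins and clusters. Fix $0\le\lambda<\infty$, and start from a root bin of type $x$. Independently for each $j$, a bin of type $t$ receives a Poisson number, with mean $\lambda f_j(t)$, of new clusters whose $j$th observation lies in that bin. We call $j$ the label of such a cluster. Its other $m-1$ design points are drawn from the distribution of $X_1$ given $X_{1j}=t$. Each of these points is placed in a new bin and becomes the type of that bin. The new bins reproduce independently by the same rule. Let $N$ be the number of clusters at the root.

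Give each bin a real height, the root having height 1. Let $y_i$ be the $m$-vector of heights of the bins occupied by cluster $i$. Define

$$J=\min\sum_iy_i^{\mathrm T}Wy_i,\qquad H=\sum_iy_i^{\mathrm T}W\Sigma Wy_i, \tag{4.5}$$

where $H$ is evaluated at the unique minimizer. Both vanish if $N=0$. Minimizing first within each subtree gives

$$J=\sum_{i=1}^N\phi_{j(i)}\{J_{ik}:k\ne j(i)\},\qquad \phi_j(s)=v^{jj}-W_{j,-j}\{W_{-j,-j}+\operatorname{diag}(s)\}^{-1}W_{-j,j}. \tag{4.6}$$

Here $j(i)$ is the label of the $i$th cluster at the root, $J_{ik}$ is the value of $J$ for the subtree growing from its $k$th bin, and the subscript $-j$ deletes the $j$th index. Iterating (4.6) from zero converges to $J$ geometrically fast; see Appendix A.2.

For $0<\lambda<\infty$, put

$$\tau_\lambda(x)^2=\frac{\lambda\,E(H/J^2;\,N>0)}{P(N>0)^2}\quad\text{(equal weights)},\qquad \tau_\lambda(x)^2=\frac{\lambda\,E(H)}{\{E(J)\}^2}\quad\text{(precision weights)}. \tag{4.7}$$

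At the endpoints, put

$$\tau_0(x)^2=\frac{\sum_j\psi_j^2\sigma_{jj}f_j(x)}{\{\sum_j\psi_jf_j(x)\}^2},\qquad \tau_\infty(x)^2=\frac{\sum_j(W\Sigma W)_{jj}f_j(x)}{\eta(x)^2}, \tag{4.8}$$

where $\psi_j=1$ for equal weights and $\psi_j=1/v_{jj}$ for precision weights. The constant found by CHAL is $\tau_\infty^2$.

We estimate $\theta$ at points $x_n\to x$, in one of two cases. In the first, $0<x<1$, and we put $\mathcal U=\mathbb R$. In the second, $x=0$ and $x_n=u_0h_1$ with $u_0\ge0$ fixed, and we put $\mathcal U=[-u_0,\infty)$. The right boundary is symmetric. Define

$$K^*(u)=(1,0)\Big\{\int_{\mathcal U}(1,t)^{\mathrm T}(1,t)K(t)\,dt\Big\}^{-1}(1,u)^{\mathrm T}K(u),$$

and let $\kappa=\int_{\mathcal U}(K^*)^2$ and $\kappa_2=\int_{\mathcal U}u^2K^*(u)\,du$. At interior points $K^*=K$.

**Theorem 4.2.** *Assume (4.14)–(4.17), and that $nh\to\lambda\in[0,\infty]$. Then for either choice of weights,*

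$$\widehat\theta(x_n)=\theta(x_n)+\tfrac12\kappa_2\,\theta''(x)\,h_1^2+(nh_1)^{-1/2}\kappa^{1/2}\,\tau_\lambda(x)\,Z_n+o_p(h_1^2), \tag{4.9}$$

*where $Z_n$ is asymptotically Normal $N(0,1)$.*

Every sequence of binwidths has a subsequence along which $nh$ converges in $[0,\infty]$. The theorem therefore describes all undersmoothed histograms. The bias is always that of an ordinary local linear estimator.

### 4.3 Efficiency and Minimax Risk

Complete the definitions at (1.2) by putting

$$\mathcal I_\lambda(x)=E(J)/\lambda,\qquad 0<\lambda<\infty,\quad\text{with } J \text{ computed for } W=\Sigma^{-1}. \tag{4.10}$$

Also define

$$\gamma_1=\frac1{\mathcal I_\infty(x)}\sum_{j\ne k}(\sigma^{jk})^2\int_0^1\frac{f_{jk}(x,t)}{\mathcal I_\infty(t)}\,dt,\qquad \gamma_2=\frac{\sum_j(\sigma^{jj})^2f_j(x)}{\mathcal I_\infty(x)^2}.$$

**Theorem 4.3.** *Assume (4.14) and (4.15).*

*(i) For every $\lambda\in[0,\infty]$, every positive definite $V$ and either choice of weights, $\tau_\lambda(x)^2\ge1/\mathcal I_\lambda(x)$. Equality holds if $V=\Sigma$ and either precision weights are used or $\lambda=\infty$.*

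*(ii) $\mathcal I_\lambda(x)$ tends to $\mathcal I_0(x)$ as $\lambda\to0$ and to $\mathcal I_\infty(x)$ as $\lambda\to\infty$. If $\Sigma$ is not diagonal, it is strictly increasing on $[0,\infty]$.*

*(iii) If $V=\Sigma$ then, as $\lambda\to\infty$,*

$$\tau_\lambda(x)^2\,\mathcal I_\infty(x)=1+o(\lambda^{-1})+\lambda^{-1}\times\begin{cases}\gamma_1+\gamma_2&\text{for equal weights,}\\ \gamma_1&\text{for precision weights.}\end{cases} \tag{4.11}$$

*(iv) Let each $f_j$ be uniform, let $\Sigma$ be exchangeable with unit variances and correlation $\rho$, and fix $0<\lambda<\infty$. As $\rho\uparrow1$, the ratio $\mathcal I_\lambda/\mathcal I_\infty$ has a limit, which is positive if and only if $m(m-1)\lambda>1$.*

By (i) and (ii), when $\Sigma$ is not diagonal and $V=\Sigma$, the smoothed histospline attains Wang's variance if and only if $nh\to\infty$. If $nh$ stays bounded, no other working covariance attains it either.

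In (iii), $\gamma_2$ is the cost of ignoring the unequal precisions of the bins. The term $\gamma_1$ is the cost of estimating the heights of the other bins, and resembles the harmonic mean term in Theorem 2 of Jochmans and Weidner (2019). For uniform marginals, $\gamma_1+\gamma_2=\operatorname{tr}(\Sigma^{-2})/(\operatorname{tr}\Sigma^{-1})^2$.

Our last result shows that $\mathcal I_\lambda$ is a property of the estimation problem, and not only of the estimator. Fix $0<x<1$ and $C_0>0$, and let $\mathcal B_{\ell_0}$ be the bin containing $x$. Consider step functions whose heights satisfy Fan's constraint: for some real $a_1$,

$$|c_\ell-c_{\ell_0}-a_1(x_\ell-x_{\ell_0})|\le\tfrac12C_0(x_\ell-x_{\ell_0})^2,\qquad1\le\ell\le L. \tag{4.12}$$

Let $\mathcal C_n$ be the set of functions within uniform distance $\pi_n$ of such a step function, where $0\le\pi_n=o(n^{-1/2})$. Define

$$\mathcal R_n=\inf_a\,\sup_{\theta\in\mathcal C_n}E\big[\{a^{\mathrm T}Y-\theta(x)\}^2\,\big|\,X_1,\ldots,X_n\big],$$

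where $a$ may depend on the design and on $\Sigma$.

**Theorem 4.4.** *Assume (4.14) and (4.15), that $n^{1/5}h\to0$, and that $nh\to\lambda\in[0,\infty]$. Then*

$$\mathcal R_n=\{1+o_p(1)\}\,\tfrac34\,15^{-1/5}\,C_0^{2/5}\,\{n\,\mathcal I_\lambda(x)\}^{-4/5}. \tag{4.13}$$

*This risk is attained asymptotically by $\widehat\theta(x_{\ell_0})$, with $\widehat\Sigma=\Sigma$, precision weights, $K(u)=\frac34(1-u^2)_+$ and $h_1=[15/\{C_0^2\,n\,\mathcal I_\lambda(x)\}]^{1/5}$.*

Constraint (4.12) does not tie together the heights of adjacent bins far from $x$. At $\lambda=0$, an observation far from $x$ typically has a bin to itself, and (4.13) is the working independence risk, in agreement with Chen, Fan and Jin (2008). At $\lambda=\infty$ it is the risk that corresponds to Wang's variance. The theorem gives the exact transition between these two cases.

### 4.4 Assumptions and Discussion

The conditions used above are as follows.

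(4.14) The data follow (1.1), with $m\ge2$ fixed. The vectors $X_i$ and $\epsilon_i$, $1\le i\le n$, are mutually independent. The $\epsilon_i$ have a common distribution, with mean zero and finite nonsingular covariance $\Sigma$.

(4.15) The $X_i$ have a common density $f$ on $[0,1]^m$ that is positive and continuously differentiable there, and $h=1/L\to0$.

(4.16) $\theta$ has two continuous derivatives on $[0,1]$. The symmetric matrix $\widehat\Sigma$ converges in probability to a positive definite matrix $V$.

(4.17) $K$ is a symmetric, Hölder continuous probability density that vanishes outside $[-1,1]$. Also $h_1\to0$, $nh_1\to\infty$ and $h/h_1\to0$.

(4.18) Either $E\exp(t\|\epsilon_1\|)<\infty$ for some $t>0$ and $nh/\log n\to\infty$, or $E\|\epsilon_1\|^q<\infty$ for some $q>2$ and $n^{1-2/q}h/\log n\to\infty$.

The matrix $\widehat\Sigma$ may depend on the data in any way, and $W$ need not be diagonally dominant. Condition (4.18) is used only in Theorem 4.1. The estimators are well defined with probability tending to 1.

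## 5 CONCLUDING REMARKS

The histospline has two thresholds, both far below $n^{-1/4}$. For Normal errors and a fixed working covariance, the raw histogram is uniformly consistent exactly when the average bin count grows faster than $\log n$. For correlated errors and a consistent covariance estimator, its smooth attains Wang's variance exactly when that count diverges. Below the second threshold the smooth keeps its convergence rate and bias, and its variance is given by (4.7) and (4.8).

The results concern the model at (1.1), with fixed cluster size and a joint design density. We have not treated the partially linear and financial models of CHAL. The minimax statement is for linear estimators, conditional on the design.

## Appendix: Technical Arguments

Below, $C$ denotes a positive constant that may change between occurrences, $\|\cdot\|$ is the Euclidean or spectral norm, and $e_\ell$ is the $\ell$th coordinate vector. Sums with $N_\ell$ in a denominator run over occupied bins.

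Let $\mathcal W$ be a closed ball of symmetric matrices, centered at $W$, whose eigenvalues all lie in $[\underline w,\overline w]\subset(0,\infty)$. Then $P(\widehat W\in\mathcal W)\to1$. For $W'\in\mathcal W$ and any vector $z$,

$$\underline wD\le A(W')\le\overline wD,\qquad\|\mathbf W'BA(W')^{-1}z\|^2\le C\sum_\ell z_\ell^2/N_\ell. \tag{A.1}$$

The second bound follows from the first, because its left side is at most $\overline w\,z^{\mathrm T}A(W')^{-1}z$.

Let $\ell(i,j)$ index the bin containing $X_{ij}$, and put $\Delta_{ij}=\theta(X_{ij})-\theta(x_{\ell(i,j)})=O(h)$. Step functions are fitted exactly, so

$$\widehat c_\ell=\theta(x_\ell)+\widehat c_\ell^{\,\Delta}+\widehat c_\ell^{\,\epsilon}, \tag{A.2}$$

where the last two terms are given by (2.1) with $Y$ replaced by $\Delta$ and $\epsilon$. Finally, write $A(W')=\operatorname{diag}(d_\ell)+F$, where

$$d_\ell=\sum_{i,j}W'_{jj}I(X_{ij}\in\mathcal B_\ell),\qquad|F_{\ell\ell'}|\le CQ_{\ell\ell'},\qquad Q_{\ell\ell'}=\sum_i\sum_{j\ne k}I(X_{ij}\in\mathcal B_\ell,\,X_{ik}\in\mathcal B_{\ell'}).$$

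### A.1 Proof of Theorem 4.1

The operator on the left of (4.1) is bounded and self-adjoint on $L^2[0,1]$. Its quadratic form is $E\sum_{j,k}v^{jk}b(X_{1j})b(X_{1k})\ge C^{-1}\int b^2$. Hence (4.1) has a unique solution in $L^2$, and the equation itself shows that the solution is continuous.

*Step 1: the inverse matrix.* Suppose $nh/\log n\to\infty$. By Bernstein's inequality and a union bound, there is an event $\mathcal E_n$, of probability tending to 1, on which

$$\sum_iI(X_{ij}\in\mathcal B_\ell)=nh\{f_j(x_\ell)+O(\delta_n)\},\qquad Q_{\ell\ell'}\le C(nh^2+\log n)=Cnh\delta_n^2$$

for all $j,\ell,\ell'$. Since $\sum_{\ell'}Q_{\ell\ell'}=(m-1)N_\ell$, we have $\sum_{\ell'}Q_{\ell\ell'}^2\le C(nh\delta_n)^2$ on $\mathcal E_n$. Put $\eta_{W'}=\sum_jW'_{jj}f_j$. Then

$$\|A(W')e_\ell-nh\,\eta_{W'}(x_\ell)e_\ell\|\le Cnh\delta_n,$$

while $\|A(W')^{-1}\|\le C/(nh)$ by (A.1). Therefore, on $\mathcal E_n$ and uniformly in $\ell$ and $W'\in\mathcal W$,

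$$A(W')^{-1}e_\ell=\frac{e_\ell}{nh\,\eta_{W'}(x_\ell)}+z_\ell(W'),\qquad\|z_\ell(W')\|\le\frac{C\delta_n}{nh}. \tag{A.3}$$

By the Cauchy–Schwarz inequality,

$$\|A(W')^{-1}e_\ell\|_1\le C(nh)^{-1}(1+h^{-1/2}\delta_n). \tag{A.4}$$

*Step 2: discretization error.* Define

$$R_\ell^{jk}=\sum_iI(X_{ik}\in\mathcal B_\ell)\{\Delta_{ij}-h^2b(x_{\ell(i,j)})\}.$$

The vector with entries $\widehat c_\ell^{\,\Delta}-h^2b(x_\ell)$ equals $\widehat A^{-1}\sum_{j,k}\widehat W_{jk}R^{jk}$. Taylor expansion gives

$$\int_{\mathcal B_\ell}\{\theta(t)-\theta(x_\ell)\}\,g(t)\,dt=h^3\big(\tfrac1{12}\theta'g'+\tfrac1{24}\theta''g\big)(x_\ell)+o(h^3),$$

uniformly over $\ell$ and over the functions $g=f_j$ and $g=f_{jk}(\cdot,t')$. Apply this directly when $j=k$. When $j\ne k$, sum it over all bins and integrate over $t'\in\mathcal B_\ell$. We obtain $ER_\ell^{jk}=O(nh^3)$ and, by (4.1), $\sum_{j,k}v^{jk}ER_\ell^{jk}=o(nh^3)$, uniformly in $\ell$.

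The summands of $R_\ell^{jk}$ are $O(h)$ and have variance $O(h^3)$. Bernstein's inequality thus gives $\max_\ell|R_\ell^{jk}-ER_\ell^{jk}|=O_p\{h(nh\log n)^{1/2}\}$. By (A.4) and the consistency of $\widehat W$,

$$\begin{aligned}\max_\ell|\widehat c_\ell^{\,\Delta}-h^2b(x_\ell)|&=\big[o_p(h^2)+O_p\{(hn^{-1}\log n)^{1/2}\}\big](1+h^{-1/2}\delta_n)\\&=o_p(h^2)+O_p\{\delta_n(n^{-1}\log n)^{1/2}\}.\end{aligned} \tag{A.5}$$

The second line uses $h^{-1/2}\delta_n\le1+h^{-1}(n^{-1}\log n)^{1/2}$ and $h^{1/2}\le\delta_n$. No tail condition on the errors has been used so far.

*Step 3: random error.* Under the first alternative in (4.18), put $t_n=1$ and $\epsilon'=\epsilon$. Under the second, put $t_n=n^{1/q}$ and $\epsilon_i'=\epsilon_iI(\|\epsilon_i\|\le t_n)$. In both cases $P(\epsilon'=\epsilon)\to1$, $t_n^2\log n=o(nh)$, and the stacked vector satisfies $\|E\epsilon'\|=O(1)$.

Let $a$ be a function of the design, and fix $s>0$. Bernstein's inequality, for subexponential or bounded summands, gives

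$$|a^{\mathrm T}\epsilon'|\le C_s\{\|a\|(\log n)^{1/2}+t_n\|a\|_\infty\log n\}$$

with conditional probability at least $1-n^{-s}$. If $a=\mathbf W'Bz$, then on $\mathcal E_n$ we have $\|a\|\le C(nh)^{1/2}\|z\|$ and $\|a\|_\infty\le C\|z\|$. Hence, with the same probability,

$$|z^{\mathrm T}B^{\mathrm T}\mathbf W'\epsilon'|\le C_s\|z\|(nh\log n)^{1/2}. \tag{A.6}$$

The same argument gives

$$\max_{\ell,j,k}\Big|\sum_iI(X_{ik}\in\mathcal B_\ell)\epsilon_{ij}\Big|=O_p\{(nh\log n)^{1/2}\}. \tag{A.7}$$

On $\mathcal E_n\cap\{\|\epsilon'\|\le n\}$, the map $W'\mapsto z_\ell(W')^{\mathrm T}B^{\mathrm T}\mathbf W'\epsilon'$ has Lipschitz constant at most a fixed power of $n$. Apply (A.6) for all $\ell$ and all $W'$ in a sufficiently fine net of polynomial size. By (A.3),

$$\max_\ell\sup_{W'\in\mathcal W}|z_\ell(W')^{\mathrm T}B^{\mathrm T}\mathbf W'\epsilon|=O_p\{\delta_n(nh)^{-1/2}(\log n)^{1/2}\}.$$

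Take $W'=\widehat W$, and use (A.7) to replace $\widehat W$ by $W$ in the contribution of the first term of (A.3). Together with (A.2) and (A.5), this proves (4.2). Then (4.3) follows from (A.7).

*Step 4: proof of (4.4).* On $\mathcal E_n$ we have $\widehat\theta(x)=\sum_\ell w_\ell(x)\widehat c_\ell$, with nonrandom weights that reproduce linear functions. At least one half of each smoothing window lies in $[0,1]$. Riemann approximation therefore shows that the normalized moment matrix of (2.2) is uniformly positive definite. Thus $|w_\ell(x)|\le C(h/h_1)I(|x_\ell-x|\le h_1)$, and $w_\ell$ is Hölder continuous with constant at most a power of $n$.

The first term of (A.2) contributes $\theta(x)+O(h_1^2)$, and the second is controlled by (A.5). For the third, use (A.6) with $z=A(W')^{-1}w(x)$, whose norm is at most $C(nh)^{-1}(h/h_1)^{1/2}$, over a polynomial net of pairs $(x,W')$. The resulting bound is $O_p\{(nh_1)^{-1/2}(\log n)^{1/2}\}$.

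*Step 5: the converse.* Pass to a subsequence on which $nh\le C\log n$. Every bin lies in one of $O(n)$ intervals of length $2Cn^{-1}\log n$. By Bernstein's inequality, with probability tending to 1 we have $\max_\ell N_\ell\le C_1\log n$, and then at least $n/(C_1\log n)$ bins are occupied.

Given the design, $\widehat c$ is Normal. By (A.1) and the inequality $W\Sigma W\ge C^{-1}W$, its covariance matrix is at least $C_2^{-1}D^{-1}$. Write $\widehat c$ as the sum of an $N(0,C_2^{-1}D^{-1})$ vector and an independent vector, and condition on the latter. With $Z$ standard Normal, the conditional probability that $\max_\ell|\widehat c_\ell-\theta(x_\ell)|\le t$ is at most

$$\big[P\{|Z|\le t(C_1C_2\log n)^{1/2}\}\big]^{n/(C_1\log n)}.$$

For small fixed $t>0$ and large $n$, the quantity in square brackets is at most $1-n^{-1/2}$. The bound therefore tends to zero. ∎

### A.2 Proof of Theorem 4.2

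Put $u_\ell=(x_\ell-x_n)/h_1$. Let $\omega_\ell(W')$ be the weights computed with $W'$ in place of $\widehat W$, and set them to zero on empty bins. When $\lambda=\infty$, rescale the equal weights to $nh\,\eta(x)$, which does not change the estimator. For a continuous function $\chi$ vanishing outside $[-1,1]$, write $\chi_\ell=\chi(u_\ell)$ and

$$S(\chi;W')=\frac1{nh_1}\sum_\ell\omega_\ell(W')\chi_\ell,\qquad a(\chi;W')=(nh_1)^{-1/2}\,\mathbf W'BA(W')^{-1}\{\omega_\ell(W')\chi_\ell\}_\ell .$$

In Steps 1 to 4 we take $W'=W$ and suppress it. We show that there are positive constants $\mu$ and $\nu$, with $\nu/\mu^2=\tau_\lambda(x)^2$, such that in probability

$$S(\chi)\to\mu\int_{\mathcal U}\chi,\qquad\Lambda_n^2:=\frac1{nh_1}\sum_\ell\frac{\omega_\ell^2\chi_\ell^2}{N_\ell}=O_p(1), \tag{A.8}$$

$$a(\chi)^{\mathrm T}\boldsymbol\Sigma\,a(\chi)\to\nu\int_{\mathcal U}\chi^2,\qquad\|a(\chi)\|_\infty\to0. \tag{A.9}$$

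*Step 1: the case $\lambda=\infty$.* For any nonrandom vector $g\ge0$,

$$E\sum_\ell(Qg)_\ell^2/N_\ell\le C(\|g\|^2+nh^2\|g\|_1^2). \tag{A.10}$$

To see this, write $(Qg)_\ell=\sum_iq_i$, where $q_i$ depends only on $X_i$ and vanishes unless cluster $i$ meets $\mathcal B_\ell$. We have $Eq_i\le Ch^2\|g\|_1$ and $Eq_i^2\le Ch^2\|g\|^2$. If $q_iq_{i'}\ne0$ then $N_\ell\ge1+N'$, where $N'$ counts the clusters other than $i,i'$ whose first design point lies in $\mathcal B_\ell$. This binomial variable is independent of $(q_i,q_{i'})$, and $E(1+N')^{-1}\le C/(nh)$. Summing over $i$, $i'$ and the $1/h$ bins gives (A.10).

Next, uniformly over bins with $|u_\ell|\le1$,

$$E\{(\omega_\ell-d_\ell)^2/N_\ell;\,N_\ell>0\}=o(nh),\qquad E|\omega_\ell-nh\,\eta(x)|=o(nh). \tag{A.11}$$

Note that $E\{d_\ell-nh\,\eta(x)\}^2=o(n^2h^2)$. For equal weights, (A.11) follows from this and the bound $P(N_\ell<nh/C)\le e^{-nh/C}$, valid for large $C$.

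For precision weights, $\omega_\ell$ is a Schur complement of $A$. So (A.1) gives

$$0\le A_{\ell\ell}-\omega_\ell\le C\sum_{\ell'\ne\ell}Q_{\ell'\ell}^2/N_{\ell'}.$$

Also $E|A_{\ell\ell}-d_\ell|\le Cnh^2$. By (A.10) with $g=e_\ell$, we get $E|\omega_\ell-d_\ell|\le C(1+nh^2)=o(nh)$. Since $|\omega_\ell-d_\ell|\le CN_\ell$, (A.11) follows.

There are $O(h_1/h)$ bins with $|u_\ell|\le1$, and $d_\ell\le CN_\ell$. Thus (A.11) gives (A.8) with $\mu=\eta(x)$.

Put $a^0=(nh_1)^{-1/2}\mathbf WB(\chi_\ell)_\ell$. Then

$$a(\chi)-a^0=(nh_1)^{-1/2}\mathbf WBA^{-1}z,\qquad z_\ell=\chi_\ell(\omega_\ell-d_\ell)-\sum_{\ell'}F_{\ell\ell'}\chi_{\ell'} .$$

By (A.1), (A.11), and (A.10) with $g_\ell=|\chi_\ell|$,

$$E\|a(\chi)-a^0\|^2\le o(1)+C(nh_1)^{-1}(h_1/h+nh_1^2)\to0 .$$

Clearly $\|a^0\|_\infty\to0$. Moreover $nh_1\,a^{0\mathrm T}\boldsymbol\Sigma a^0$ is a sum of $n$ independent bounded terms, each nonzero with probability $O(h_1)$. Each has mean $h_1\{\nu\int_{\mathcal U}\chi^2+o(1)\}$, where $\nu=\sum_j(W\Sigma W)_{jj}f_j(x)$. Chebyshev's inequality gives (A.9).

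*Step 2: localization.* This step is deterministic, and applies both to the sample and to a locally finite tree. Call two bins neighbors if some cluster meets both, and measure distance between bins accordingly. The $r$-neighborhood of a bin is the labelled incidence pattern of all clusters that meet bins within distance $r$ of it. A *local functional* is a bounded function of the $r$-neighborhood, for some $r$.

On square-summable vectors indexed by observations, let $\Pi$ be the orthogonal projection onto vectors that are constant on each bin. On the range of $\Pi$, the operator $\Pi\mathbf W\Pi$ has inverse

$$G=\overline w^{\,-1}\sum_{s=0}^\infty\{\Pi(I-\mathbf W/\overline w)\}^s .$$

Let $G_r$ be the sum over $s\le r$, and put $\varrho=1-\underline w/\overline w<1$. Averaging over bins does not increase the maximum norm, so

$$\|G-G_r\|\le C\varrho^r,\qquad\|G_rg\|_\infty\le C_r\|g\|_\infty, \tag{A.12}$$

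with constants that do not depend on the configuration.

Let $p_\ell$ be the indicator vector of an occupied bin $\ell$, divided by $N_\ell^{1/2}$. Define

$$\alpha_\ell=p_\ell^{\mathrm T}Gp_\ell\in[1/\overline w,\,1/\underline w],\qquad\beta_\ell=(\mathbf WGp_\ell)^{\mathrm T}\boldsymbol\Sigma\,(\mathbf WGp_\ell).$$

The vector $G_rp_\ell$ is supported on bins within distance $r$ of $\ell$, and is determined by the $r$-neighborhood. By (A.12), $\alpha_\ell$, $1/\alpha_\ell$ and $\beta_\ell$ are uniform limits of local functionals.

In the sample, $G$ has matrix $D^{1/2}A^{-1}D^{1/2}$ in the basis $(p_\ell)$. Hence $\psi_\ell:=\omega_\ell/N_\ell$ equals $1/N_\ell$ for equal weights and $1/\alpha_\ell$ for precision weights.

On the tree, with $N>0$, the unique minimizer at (4.5) is $N^{1/2}Gp/\alpha$, where quantities without subscripts refer to the root. Therefore

$$J=N/\alpha,\qquad H=N\beta/\alpha^2. \tag{A.13}$$

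The $r$th iterate of (4.6) from zero is the value of $J$ for the tree cut off after $r$ generations. That tree has the same $(r-1)$-neighborhood of the root as $T$. By (A.12) and (A.13), the error of the iterate is at most $CN\varrho^r$.

*Step 3: a law of large numbers.* Suppose $\lambda<\infty$, and put $f_+=\sum_jf_j(x)$. Let $T^*$ be $T$ with one extra cluster attached to the root, together with its descendants. The extra cluster has label $j$ with probability $f_j(x)/f_+$. Write $E^*$ for expectation under $T^*$. For $\lambda>0$, the size-biasing identity for the Poisson distribution gives

$$E(N\Phi)=\lambda f_+E^*(\Phi) \tag{A.14}$$

for bounded functionals $\Phi$ of the rooted tree.

**Lemma A.1.** *Let $nh\to\lambda<\infty$, and let $\Phi$ be a uniform limit of local functionals. Then in probability,*

$$\frac1{nh_1}\sum_\ell N_\ell\,\chi_\ell\,\Phi_\ell\to f_+E^*(\Phi)\int_{\mathcal U}\chi .$$

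*Moreover, for fixed $r$ and $M\ge1$, only $o_p(nh_1)$ observations lie in bins with $|u_\ell|\le M$ that are within distance $r$ of another such bin.*

*Proof.* Since $\sum_\ell N_\ell|\chi_\ell|=O_p(nh_1)$, we may take $\Phi$ to be local. Condition on $X_{1j}=t$ and $X_{2j'}=t'$, where $t$ and $t'$ lie in different bins with $|u_\ell|\le M$. Reveal the rest of clusters 1 and 2, and explore outwards from the two bins, breadth first. To process a bin, reveal all previously unrevealed clusters that meet it. At each stage the unrevealed clusters are independent, with the law of $X_1$ conditioned to avoid the processed bins.

Suppose at most $s$ clusters have been revealed, and the current bin was reached through the design point $t''$. The conditioning event has probability $1-O(h)$, a given cluster has two points in the current bin with probability $O(h^2)$, and $f$ is Lipschitz and bounded away from zero. Apply the Poisson approximation to the binomial. The labels and remaining design points of the newly revealed clusters are then within total variation distance $o(1)$ of the offspring of a tree bin of type $t''$. This holds uniformly for fixed $s$. For the two starting bins, and for clusters 1 and 2, the points $t$ and $t'$ can be replaced by $x$ at a further cost $o(1)$.

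In the tree, the expected number of clusters up to a fixed depth is bounded. Each new type has a bounded conditional density given the earlier ones. Hence, with probability $1-o(1)$, no two non-root types up to that depth fall in the same $\mathcal B_\ell$, and none falls in a bin with $|u_\ell|\le M$.

Let $n\to\infty$ and then $s\to\infty$. With probability $1-o(1)$, uniformly in $t$ and $t'$, the two neighborhoods can be coupled with those of independent copies of $T^*$ whose extra clusters have labels $j$ and $j'$. On this event they contain no further bin with $|u_\ell|\le M$. The same holds for a single starting observation, and Markov's inequality gives the second assertion.

For the first, write the sum as $\sum_{i,j}\chi_{\ell(i,j)}\Phi_{\ell(i,j)}$. By the coupling and Riemann approximation, its mean is $nh_1\{f_+E^*(\Phi)\int_{\mathcal U}\chi+o(1)\}$. In its second moment, pairs of observations from the same cluster contribute $O(nh_1)$. Other pairs in the same bin contribute $O(n^2hh_1)$. The remaining pairs factorize asymptotically, by the coupling. The variance is therefore $o(n^2h_1^2)$. ∎

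*Step 4: the case $\lambda<\infty$.* The lemma gives (A.8) with $\mu=f_+E^*(\psi)$. We have

$$a(\chi)=(nh_1)^{-1/2}\,\mathbf WGg,\qquad g=\sum_\ell\chi_\ell\psi_\ell N_\ell^{1/2}p_\ell,$$

where $\|g\|_\infty\le C$ and $\|g\|^2=nh_1\Lambda_n^2$. By (A.12), $\|a(\chi)\|_\infty\le C_r(nh_1)^{-1/2}+C\varrho^r\Lambda_n$ for every $r$. Hence $\|a(\chi)\|_\infty\to0$ in probability.

Call an occupied bin with $|u_\ell|\le1$ *good* if no other bin with $|u_{\ell'}|\le1$ lies within distance $2r+1$ of it. Replace $G$ by $G_r$, and keep only the good bins in $g$. By (A.12) and the lemma, this changes $a(\chi)$ by at most $C\varrho^r\Lambda_n+o_p(1)$ in norm.

For distinct good bins, the vectors $\mathbf WG_rp_\ell$ are supported on disjoint sets of clusters, so all cross terms in the quadratic form vanish. Restoring $G$ and the omitted bins in the diagonal terms, and letting $n\to\infty$ and then $r\to\infty$, we obtain

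$$a(\chi)^{\mathrm T}\boldsymbol\Sigma\,a(\chi)=\frac1{nh_1}\sum_\ell N_\ell\,\chi_\ell^2\,\psi_\ell^2\beta_\ell+o_p(1).$$

The lemma now gives (A.9) with $\nu=f_+E^*(\psi^2\beta)$. Thus

$$\frac\nu{\mu^2}=\frac{E^*(\psi^2\beta)}{f_+\{E^*(\psi)\}^2}. \tag{A.15}$$

For $\lambda>0$ this equals (4.7), by (A.13) and (A.14). For $\lambda=0$, the tree $T^*$ is a single cluster. If its label is $j$, then $\alpha=v_{jj}$ and $\beta=\sigma_{jj}$, which gives (4.8).

*Step 5: the estimated covariance.* Allow $W'$ to be complex symmetric, with its $m'=m(m+1)/2$ free entries within $t_0$ of those of $W$. The matrix $\bar A(W')=D^{-1/2}A(W')D^{-1/2}$ satisfies $\|\bar A(W')-\bar A(W)\|\le\|W'-W\|$, and $\bar A(W)$ has spectrum in $[\underline w,\overline w]$. The precision weights are $N_\ell/\{\bar A(W')^{-1}\}_{\ell\ell}$.

Hence, for a small $t_0$ that depends neither on $n$ nor on the design,

$$\|\bar A(W')^{-1}\|\le C,\qquad|\omega_\ell(W')/\omega_\ell(W)-1|\le C\|W'-W\| .$$

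The second bound shows that (A.8) also holds at $\widehat W$. The two bounds together show that $a(\chi;W')$ is holomorphic in $W'$, with norm at most $C\Lambda_n$.

By Cauchy's inequalities, each Taylor coefficient of $a(\chi;\cdot)$ of total degree $s$ has norm at most $C\Lambda_nt_0^{-s}$. These coefficients depend only on the design, and any such vector $a$ satisfies $E(|a^{\mathrm T}\epsilon|\mid X_1,\ldots,X_n)\le C\|a\|$. Summing the series gives, for $t<t_0$,

$$E\Big[\sup|\{a(\chi;W')-a(\chi;W)\}^{\mathrm T}\epsilon|\ \Big|\ X_1,\ldots,X_n\Big]\le C\Lambda_n\{(1-t/t_0)^{-m'}-1\},$$

where the supremum is over $W'$ with entries within $t$ of those of $W$. Since $t$ is arbitrary and $\widehat W\to W$ in probability,

$$a(\chi;\widehat W)^{\mathrm T}\epsilon=a(\chi;W)^{\mathrm T}\epsilon+o_p(1).$$

By (A.9) and Lindeberg's theorem, applied conditionally on the design, the right side converges in distribution to $N(0,\nu\int_{\mathcal U}\chi^2)$. The Lindeberg condition holds because the $\epsilon_i$ are identically distributed with finite second moments and $\|a(\chi)\|_\infty\to0$.

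*Step 6: conclusion.* Apply (A.8) to $K$, $uK$ and $u^2K$. Solving (2.2) gives $\widehat\theta(x_n)=\sum_\ell w_\ell\widehat c_\ell$, where

$$w_\ell=\frac{\omega_\ell(\widehat W)}{nh_1\mu}\{K^*(u_\ell)+o_p(1)K(u_\ell)+o_p(1)u_\ell K(u_\ell)\}, \tag{A.16}$$

and the $o_p(1)$ factors do not depend on $\ell$. The weights reproduce linear functions. By (A.8),

$$\sum_\ell|w_\ell|=O_p(1),\qquad\sum_\ell w_\ell u_\ell^2=\kappa_2+o_p(1),\qquad\sum_\ell w_\ell^2/N_\ell=O_p\{(nh_1)^{-1}\}.$$

The first term of (A.2) therefore contributes $\theta(x_n)+\frac12\kappa_2\theta''(x)h_1^2+o_p(h_1^2)$. The third contributes

$$(nh_1)^{-1/2}\{\mu^{-1}a(K^*;\widehat W)^{\mathrm T}\epsilon+o_p(1)\},$$

which is the Normal term of (4.9), by Step 5.

For the second term we may argue along subsequences. If $h\le n^{-2/3}$, then (A.1) and $\|\Delta\|\le Cn^{1/2}h$ give

$$\sum_\ell w_\ell\widehat c_\ell^{\,\Delta}=O_p\{(nh_1)^{-1/2}n^{1/2}h\}=o_p\{(nh_1)^{-1/2}\}.$$

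If $h>n^{-2/3}$, then (A.5) gives $\max_\ell|\widehat c_\ell^{\,\Delta}|=O_p(h^2+n^{-1/2})$. Indeed, $\delta_n^2\log n\to0$ when $n^{-2/3}<h\le n^{-1/5}$, and $(n^{-1}\log n)^{1/2}=o(h^2)$ when $h>n^{-1/5}$. In both cases the second term is $o_p\{h_1^2+(nh_1)^{-1/2}\}$, which proves (4.9). ∎

### A.3 Proof of Theorem 4.3

*(i)* Let $\lambda<\infty$, and let $G^\Sigma$ and $\alpha^\Sigma$ be computed with $W=\Sigma^{-1}$. Since $\Pi\mathbf WGp=p$, the Cauchy–Schwarz inequality gives

$$\alpha^\Sigma=(\mathbf WGp)^{\mathrm T}G^\Sigma p\le(\beta\,\alpha^\Sigma)^{1/2}.$$

Thus $\beta\ge\alpha^\Sigma$, with equality if $V=\Sigma$. It follows that $\{E^*(\psi)\}^2\le E^*(\psi^2\beta)\,E^*(1/\alpha^\Sigma)$, with equality if $V=\Sigma$ and $\psi=1/\alpha^\Sigma$. By (A.13) and (A.14), or directly when $\lambda=0$,

$$\mathcal I_\lambda(x)=f_+E^*(1/\alpha^\Sigma). \tag{A.17}$$

The claim now follows from (A.15). For $\lambda=\infty$, use $(v^{jj})^2\le(W\Sigma W)_{jj}\,\sigma^{jj}$ and the Cauchy–Schwarz inequality in (4.8).

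For the remaining parts take $W=\Sigma^{-1}$, so that $\eta=\mathcal I_\infty$ and $H=J$.

*(ii)* By (4.6), for $0\le\lambda<\infty$,

$$\mathcal I_\lambda(x)=\sum_jf_j(x)\,E\{\phi_j(J_k:k\ne j)\}, \tag{A.18}$$

where the $J_k$ belong to the subtrees of a cluster with label $j$ at a bin of type $x$. The function $\phi_j$ is nondecreasing in each argument, with $\phi_j(0)=1/\sigma_{jj}$ and $\phi_j\le\sigma^{jj}$. If $W_{j,-j}\ne0$, then $\phi_j<\sigma^{jj}$, and $\phi_j$ increases strictly when all of its arguments do. Such a $j$ exists when $\Sigma$ is not diagonal.

For $\lambda<\lambda'<\infty$, couple the trees by Poisson superposition, so that one contains the other. Adding clusters cannot decrease the minimum at (4.5). With positive probability each of the $m-1$ subtrees in (A.18) gains a cluster at its root, and then every $J_k$ increases strictly. This proves strict monotonicity, including at the endpoints.

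The limit as $\lambda\to0$ holds because $P(J_k\ne0)\le C\lambda$. The limit as $\lambda\to\infty$ is obtained in the next part.

*(iii)* Let $J(t)$ be the value of $J$ for a root of type $t$. By (4.6), it is compound Poisson with jumps in $[\underline w,\overline w]$. If $N_k$ is the number of clusters at the root of the $k$th subtree, then $J_k\ge\underline wN_k$, and so

$$0\le\lambda(\sigma^{jj}-\phi_j)\le C\lambda/(1+\min_kN_k). \tag{A.19}$$

Each moment of the right side is bounded as $\lambda\to\infty$, since the $N_k$ are Poisson with means at least $\lambda/C$. Hence, uniformly in $t$,

$$EJ(t)/\lambda\to\eta(t),\qquad\operatorname{var}J(t)/\lambda\to\sum_j(\sigma^{jj})^2f_j(t).$$

In particular $J(t)/\lambda\to\eta(t)$ in probability, uniformly in $t$. By the formula for $\phi_j$,

$$\lambda(\sigma^{jj}-\phi_j)-\sum_{k\ne j}(\sigma^{jk})^2/\eta(t_k)\to0$$

in probability, where $t_k$ is the type of the $k$th subtree. The convergence also holds in mean, by (A.19). Substituting in (A.18) gives

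$$\mathcal I_\lambda(x)=\eta(x)\{1-\gamma_1/\lambda+o(\lambda^{-1})\},$$

which proves (4.11) for precision weights.

For equal weights, put $\bar J=EJ$. On $\{N>0\}$,

$$\frac1J=\frac1{\bar J}-\frac{J-\bar J}{\bar J^2}+\frac{(J-\bar J)^2}{\bar J^2J}.$$

The event $\{N=0\}$ has exponentially small probability. The variable $(J-\bar J)^2/\lambda$ is bounded in $L^2$, and its mean tends to $\gamma_2\eta(x)^2$. The variable $\lambda I(N>0)/J$ has bounded moments and tends to $1/\eta(x)$ in probability, hence in $L^2$. Therefore

$$E(1/J;\,N>0)=\bar J^{-1}+\bar J^{-2}\{\gamma_2\,\eta(x)+o(1)\},$$

and (4.11) follows from (4.7).

*(iv)* For an $m$-vector $y$ with mean $\bar y$,

$$(1-\rho)\,y^{\mathrm T}\Sigma^{-1}y=\sum_k(y_k-\bar y)^2+\frac{m(1-\rho)}{1+(m-1)\rho}\,\bar y^2 .$$

The minimum at (4.5) equals the infimum over finitely supported heights, since these are dense. Interchanging two infima shows that, as $\rho\uparrow1$, $(1-\rho)J$ decreases to

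$$\Gamma=\inf\sum_i\sum_k(y_{ik}-\bar y_i)^2,$$

where the infimum is over finitely supported heights equal to 1 at the root. For $\rho\ge0$ we have $(1-\rho)J\le N$, and $(1-\rho)\mathcal I_\infty\to m-1$. By dominated convergence, $\mathcal I_\lambda/\mathcal I_\infty\to E(\Gamma)/\{\lambda(m-1)\}$.

The bins form a Galton–Watson tree with offspring mean $m(m-1)\lambda$. If this mean is at most 1, the tree is almost surely finite, and constant heights give $\Gamma=0$.

Otherwise, use the identity $\sum_k(y_k-\bar y)^2=m^{-1}\sum_{k<k'}(y_k-y_{k'})^2$. By the Dirichlet principle, $m\Gamma$ is at least the effective conductance from the root to infinity in the tree of bins, with unit conductances. Simple random walk on a supercritical Galton–Watson tree is almost surely transient given survival (Lyons, 1990). Equivalently, this conductance is almost surely positive given survival. Thus $E(\Gamma)>0$. ∎

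### A.4 Proof of Theorem 4.4

Take $W=\Sigma^{-1}$, $x_n=x_{\ell_0}$ and $h_1$ as in the theorem, and write $\mathcal I=\mathcal I_\lambda(x)$. Then (4.17) holds, and $C_0^2h_1^4=15/(nh_1\mathcal I)$. The right side of (4.13) is $\{1+o_p(1)\}\,3/(4nh_1\mathcal I)$. Results (A.8), (A.9), (A.16) and Lemma A.1 do not involve $\theta$, so we may use them here.

*Upper bound.* By (A.9), (A.16) and Theorem 4.3(i), the conditional variance of $\widehat\theta(x_{\ell_0})$ is $\{3/5+o_p(1)\}/(nh_1\mathcal I)$. For a step function satisfying (4.12), the histogram is conditionally unbiased. The bias of its smooth is then at most

$$\tfrac12C_0h_1^2\sum_\ell|w_\ell|u_\ell^2=C_0h_1^2\{1/10+o_p(1)\}.$$

The estimator has the form $a^{\mathrm T}Y$ with $\|a\|=O_p(n^{-2/5})$. A perturbation of uniform size $\pi_n$ therefore changes the bias by at most $\{\|a\|(nm)^{1/2}+1\}\pi_n=o_p(n^{-2/5})$. The maximal risk is at most $\{3/5+15/100+o_p(1)\}/(nh_1\mathcal I)$, as required.

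*Lower bound.* Put $\chi(u)=(1-u^2)_+$, so that $\int\chi^2=16/15$. For each large $r$ we construct heights $c=(c_\ell)$, depending on the design, such that

$$|c_\ell-1|\le u_\ell^2\ \text{ for all }\ell,\qquad(Bc)^{\mathrm T}\mathbf W(Bc)\le nh_1\{\tfrac{16}{15}\mathcal I+C\varrho^r+o_p(1)\}. \tag{A.20}$$

If $\lambda=\infty$, take $c_\ell=\chi_\ell$. The second bound is then the calculation for $a^0$ in Step 1 of Appendix A.2.

If $\lambda<\infty$, define for each occupied bin

$$g_\ell=N_\ell^{1/2}G_rp_\ell\big/\big(p_\ell^{\mathrm T}G_rp_\ell\big).$$

This vector is constant on bins, equals 1 on bin $\ell$, and is supported within distance $r$ of $\ell$. By (A.12), for large $r$ there is a constant $C_r\ge1$ such that

$$\|g_\ell\|_\infty\le C_r,\qquad g_\ell^{\mathrm T}\mathbf Wg_\ell\le N_\ell(1/\alpha_\ell+C\varrho^r).$$

Put $M=(C_r+1)^{1/2}$. Now call an occupied bin with $|u_\ell|\le1$ good if no other bin with $|u_{\ell'}|\le M$ lies within distance $2r+1$ of it. No cluster meets the supports of two different good $g_\ell$.

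On all bins with $|u_\ell|\le M$, set $c_\ell=\chi_\ell$. On the other occupied bins, let $c$ take the values of $\sum_{\text{good}}\chi_\ell g_\ell$, and on the remaining bins let it be zero. The first bound in (A.20) is clear for $|u_\ell|\le M$. For $|u_\ell|>M$ it holds because $|c_\ell-1|\le C_r+1=M^2$.

By Lemma A.1, $Bc$ differs from $\sum_{\text{good}}\chi_\ell g_\ell$ by a vector of squared norm $o_p(nh_1)$. Hence

$$(Bc)^{\mathrm T}\mathbf W(Bc)\le\sum_\ell N_\ell\chi_\ell^2(1/\alpha_\ell+C\varrho^r)+o_p(nh_1).$$

The second bound in (A.20) follows from Lemma A.1 and (A.17).

Put $t=\frac12C_0h_1^2$. By (A.20), the step function with heights $tc$ satisfies (4.12) with $a_1=0$, and its value at $x$ is $t$. Let $a^{\mathrm T}Y$ be any linear estimator, with conditional mean $\bar a=t\,a^{\mathrm T}Bc$ under this function. Write $\Omega=t^2(Bc)^{\mathrm T}\mathbf W(Bc)$. The Cauchy–Schwarz inequality gives $\bar a^2\le\Omega\,a^{\mathrm T}\boldsymbol\Sigma a$, so

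$$(\bar a-t)^2+a^{\mathrm T}\boldsymbol\Sigma a\ge\frac{t^2}{1+\Omega}.$$

Here $t^2=15/(4nh_1\mathcal I)$, and $\Omega\le4+C\varrho^r+o_p(1)$ by (A.20). Letting $n\to\infty$ and then $r\to\infty$ gives $\mathcal R_n\ge\{1+o_p(1)\}\,3/(4nh_1\mathcal I)$, which matches the upper bound. ∎
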